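# Optimal Batch Sizes for Unbiased Gradients of Probabilistic Cut Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic ratio-cut optimization (PRCut) replaces the expected cut by an upper bound and estimates its gradient from batches. We determine, up to constant factors and in the worst case, how large a batch must be for *any* such bound to have an unbiased gradient estimate, when the estimator sees only the similarities and assignments inside the batch. Consider unweighted graphs with $n$ vertices, at most $n/8$ clusters, and a bound that is tight within a factor of 2. The optimal batch size is $\Theta(n^{1/2})$ for the ratio-cut and $\Theta(n^{2/3})$ for the normalized cut. If the variance is limited to a large fixed power of $n$, these become $\Theta(n/\log n)$ and $\Theta(n)$. All four rates come from a general trade-off between batch size, tightness, variance and the range of the weights. We also construct a weighted graph on which, for $b$ below a small multiple of $\sqrt n$, every loss with an unbiased gradient from $b$ vertices misranks two partitions whose ratio-cuts differ by a factor $\Omega(n/b^2)$.

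## 1 INTRODUCTION

Graph-based clustering scores a cluster by dividing the weight of its boundary by its size. The boundary is a sum over pairs, so it is easy to estimate from a batch. The division is the obstacle to stochastic training, because it makes the contribution of each pair depend on the whole dataset.

Ghriss and Monteleoni (2025) approach this problem with random cluster assignments. They bound the expected ratio-cut from above and seek an unbiased gradient of the bound, for which they maintain a moving average of the cluster sizes. Ghriss (2025) sharpens the bound and extends it to the normalized cut, taking the vertex degrees as input. These works leave open whether a better bound could have an unbiased gradient from one small batch, with no information about the rest of the graph.

We answer this question with matching lower and upper bounds. For unweighted graphs, at most $n/8$ clusters and a bound that is tight within a factor of 2, the worst-case optimal batch sizes are as follows.

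| Variance of the gradient | Ratio-cut | Normalized cut |
|---|---|---|
| Unrestricted | $\Theta(n^{1/2})$ | $\Theta(n^{2/3})$ |
| At most a large fixed power of $n$ | $\Theta(n/\log n)$ | $\Theta(n)$ |

The two cuts therefore have different exponents, and neither admits a small batch. For the ratio-cut on weighted graphs, the $\sqrt n$ barrier remains even if the loss only has to rank partitions correctly up to a constant factor.

## 2 BACKGROUND

Let $W$ be a symmetric matrix on the vertex set $[n]$, with zero diagonal and entries in $\{0\}\cup[1,\kappa]$. Unweighted graphs correspond to $\kappa=1$. For a partition $(C_1,\dots,C_k)$, define
$$
\mathrm{Cut}=\frac12\sum_{\ell=1}^k\frac{\mathrm{cut}(C_\ell)}{v(C_\ell)},\qquad \mathrm{cut}(C)=\sum_{i\in C,\,j\notin C}W_{ij},
$$
with $0/0=0$. The *ratio-cut* uses the size $v(C)=|C|$. The *normalized cut* (Shi and Malik, 2000) uses $v(C)=\sum_{i\in C}\sum_jW_{ij}$.

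A row-stochastic matrix $P\in[0,1]^{n\times k}$ assigns each vertex $i$ independently to cluster $\ell$ with probability $P_{i\ell}$. We call $P$ *hard* if its entries are 0 or 1, and *proper* if every cluster has positive expected size. The proper matrices form a convex set. Up to scaling, the unregularized PRCut loss is
$$
\frac12\sum_{\ell=1}^k\frac{\sum_{i,j}W_{ij}P_{i\ell}(1-P_{j\ell})}{\sum_iP_{i\ell}}. \tag{1}
$$
It equals the ratio-cut at every proper hard $P$.

Throughout, $n$ exceeds an absolute constant, $2\le k\le n/8$, logarithms are natural, and implied constants are absolute. We use four known facts about real polynomials. For the first two, see DeVore and Lorentz (1993).

**(F1)** Let $\mathsf{Ch}_d$ be the Chebyshev polynomial of degree $d$. If $\deg g\le d$ and $|g|\le1$ on $[a,z]$, where $0<a\le z/2$, then $|g(0)|\le \mathsf{Ch}_d\big(\frac{z+a}{z-a}\big)\le e^{3d\sqrt{a/z}}$.

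**(F2)** If $\deg g\le d$ and $|g|\le1$ on $[0,1]$, then $|g'|\le2d^2$ on $[0,1]$ (Markov), and $|g|\le(3+\sqrt8)^d$ on the complex unit disc (Bernstein). Hence each coefficient of $g$ has absolute value at most $6^d$, and these absolute values sum to at most $12^d$.

**(F3)** For $N,\Lambda\ge1$, there is a symmetric multilinear polynomial $\mathrm{AND}_{N,\Lambda}$ of degree $d=O(\sqrt{N\Lambda})$ that equals 1 at $(1,\dots,1)$ and lies in $[0,e^{-\Lambda}]$ elsewhere on $\{0,1\}^N$. To obtain it, symmetrize, rescale and square the approximant of Buhrman et al. (1999). Applying (F2) on the diagonal shows that its absolute coefficients sum to at most $12^d$.

**(F4)** The average of a degree-$d$ polynomial over the points of $\{0,1\}^N$ of Hamming weight $s$ is a polynomial in $s$ of degree at most $d$ (Minsky and Papert, 1969).

## 3 RELATED WORK

Ghriss and Monteleoni (2025) give a batch-based upper estimate of the integral that appears in the expected ratio-cut. Ghriss (2025) bounds the bias and the deviation of a plug-in estimator of a hypergeometric envelope. Both analyses concern particular estimators, and we know of no earlier batch-size lower bound covering all upper bounds on these cuts. The general link between losses on several observations and polynomials of bounded degree appears in Casalaina-Martin et al. (2017).

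Our tools come from the polynomial approximation of Boolean functions. The exponent $1/2$ is that of the OR function (Nisan and Szegedy, 1994). Its trade-off between degree and coefficient size was studied by Servedio et al. (2012), Bogdanov and Williamson (2017), Bogdanov et al. (2019), and Huang and Viola (2022). Lemma 4.1 and the ratio-cut parts of Theorems 1 and 2 are close relatives of those results.

The exponent $2/3$ is that of element distinctness (Aaronson and Shi, 2004; Ambainis, 2007). Its approximate degree at error $\epsilon$ is $\Theta(n^{2/3}\log^{1/3}(1/\epsilon))$ (Sherstov, 2018; Sherstov and Thaler, 2019). We borrow two ideas from this literature. One is the random walk on samples of Ambainis (2007) and Szegedy (2004), which we use classically. The other is Sherstov's (2018) method of approximating each monomial of an outer polynomial separately. Lemma 4.2 is a graph analogue of a coefficient bound of Razborov and Sherstov (2010).

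A cut bound requires more than these uniform approximations provide. The reciprocal of a volume must be approximated in relative error at every scale, on graphs of arbitrary shape, with controlled variance. Our main contributions are the resulting tight trade-off for the normalized cut, and the ranking lower bound of Theorem 3, in which the loss need not approximate any prescribed function.

## 4 BATCH-SIZE BOUNDS

We first specify the class of methods. Fix one of the two cuts, along with $n$, $k$ and $\kappa$.

**Definition.** An *$(R,b,V)$-surrogate* consists of a function $F(W,P)$, continuously differentiable in proper $P$, and a random matrix $\hat G$, such that for every $W$:

1. **Tightness.** $\mathrm{Cut}\le F\le R\cdot\mathrm{Cut}$ at every proper hard $P$.
2. **Unbiased batch gradient.** $\mathbb E\hat G=\nabla_PF$ at every proper $P$. Here $\hat G$ is a function of a random seed, a batch $B$ of at most $b$ vertices, the block $W_{B\times B}$ and the rows $P_B$. The law of the seed and the batch does not depend on $(W,P)$.
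3. **Variance.** $\mathbb E\|\hat G\|^2\le V^2$, in the Frobenius norm.

We take $b\ge1$ and $3\le V\le\infty$. Tightness is required only at hard assignments, so the loss (1) satisfies it with $R=1$.

For the ratio-cut, we assume $2\le R\le n$ and set
$$
\beta=\sqrt{\frac nR}+\frac{n}{R\log V}. \tag{2}
$$
For the normalized cut, we assume $2\le R\le\kappa n^2$ and set
$$
\beta=\min\Big\{n,\ \Lambda_1^{1/2}+\Lambda_2^{1/3}+\frac{\Lambda_1}{\log V}+\Big(\frac{\Lambda_2}{\log V}\Big)^{1/2}\Big\}, \tag{3}
$$
where
$$
\Lambda_1=n\log\Big(1+\frac{n\kappa}R\Big),\qquad \Lambda_2=n^2\log\Big(1+\frac\kappa R\Big).
$$

The lower bound starts by integrating the gradient, which expresses $F$ as a sum of terms that each see little of the input. Call $f:\{0,1\}^N\to\mathbb R$ *$(\tau,V)$-local* if $f=\sum_{|J|\le\tau}f_J$, where $f_J$ depends only on the coordinates in $J$, and $\sum_J|f_J(x)|\le V$ for every $x$. Appendix A.1 shows that such a function cannot decay quickly with the Hamming weight $|x|$.

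**Lemma 4.1 (Decay of local functions).** *Let $f$ be $(\tau,V)$-local, with $\tau,V\ge1$. Suppose that $f(0)=1$ and $|f(x)|\le\rho/|x|$ for $x\ne0$. Then, with $L=\min\{\tau,1+\log V\}$,*
$$
\tau L=\Omega\big(N\min\{L,\log(1+1/\rho)\}\big).
$$

A batch reveals about $b^2$ pairs, so at $V=\infty$ this lemma alone gives only $b=\Omega(\sqrt n)$ for constant $\rho$. The next lemma, proved in Appendix A.2, uses the fact that those pairs involve only $b$ vertices.

A function of a graph, and possibly of a partition, has *cost $(b,V)$* if it equals $\sum_{|B|\le b}f_B$, where $f_B$ depends only on the data inside the vertex set $B$, and $\sum_B\sup|f_B|\le V$.

**Lemma 4.2 (Cost of symmetric functions).** *Let $f$ be a function of unweighted graphs on $m\ge b$ vertices that is invariant under relabeling. If $f$ has cost $(b,\infty)$ and $|f|\le K$, then $f$ has cost $(b,72^bK)$.*

Appendix A.3 combines the two lemmas.

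**Theorem 1 (Lower bound).** *In the parameter ranges above, every $(R,b,V)$-surrogate has $b=\Omega(\beta)$. For the ratio-cut, this holds even if the estimator knows all of $W$. For the normalized cut, it holds even if the estimator knows all of $P$.*

### 4.1 A matching construction

Fix integers $1\le L\le b\le n$ with $b\ge2$, and call a function *cheap* if it has cost $(O(b),e^{O(L)})$. A *$\rho$-test* is a function $T$ on sets with $T(\emptyset)=1$ and $|T(H)|\le\min\{1,\rho/|H|\}$ for $H\neq\emptyset$. We identify an unweighted graph with its edge set. The following results are proved in Appendix B.

**Lemma 4.3 (Cheap tests).** *On subsets of $[n]$, there is a cheap $\rho$-test with $\rho=n/(bL)$. On graphs with vertex set $[n]$, there is a cheap $\rho$-test with*
$$
\rho=O\Big(\frac{n}{e^{bL/n}-1}+\frac1{e^{b^2L/n^2}-1}\Big).
$$

An integral representation, in the spirit of the one behind PRCut, converts a test into a reciprocal.

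**Lemma 4.4 (Reciprocal from a test).** *Let $\alpha$ range over vertices or over pairs of vertices. Let $u_\alpha\in\{0\}\cup[1,K]$ be determined by the data inside $\alpha$, and put $v=\sum_\alpha u_\alpha$. Given a cheap $\rho$-test and $R\ge1$, there is a cheap $q$ such that, whenever $v>0$,*
$$
1-1/e\le vq\le R+15K\rho.
$$

**Theorem 2 (Upper bound).** *There is an absolute constant $c_0$ such that, in the parameter ranges above and for $V\ge(n\kappa)^{c_0}$, an $(R,O(\beta),V)$-surrogate exists. It uses uniform batches and satisfies, at every row-stochastic $P$,*
$$
\mathbb E_P[\mathrm{Cut}]\le F(W,P)\le R\,\mathbb E_P[\mathrm{Cut}].
$$

**Interpretation.** The table in Section 1 is the case $R=2$ and $\kappa=1$, with $V=\infty$ or $V=n^{c_0}$. In (3), the terms with $\Lambda_1$ are the price of detecting one vertex of high degree. The terms with $\Lambda_2$ are the price of detecting a few scattered edges.

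Theorem 1 also constrains moving averages. With $P$ held fixed, anything that PRCut computes from its first $t$ pairs of batches is an estimator on at most $2bt$ vertices. For a bound that is tight within a factor of 2, such an estimator can be unbiased with polynomial variance only when $bt=\Omega(n/\log n)$. Bias that vanishes over a longer run is not excluded.

### 4.2 Bias and similarity measure

The two basic exponents depend neither on exact unbiasedness nor, for the normalized cut, on zero similarities. See Appendix A.4.

**Corollary 1.** *Let $R=2$.*

*(a) For $\kappa=1$, replace unbiasedness by $\|\mathbb E\hat G-\nabla_PF\|\le10^{-3}$. Then the ratio-cut still requires $b=\Omega(\sqrt n+n/\log V)$, and the normalized cut still requires $b=\Omega(n^{2/3})$.*

*(b) An unbiased surrogate for the normalized cut requires $b=\Omega(n^{2/3})$ even if it need only handle graphs whose off-diagonal weights all lie in $[n^{-4},2]$.*

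### 4.3 Losses that only rank partitions

A training loss could be useful without being close to the cut. For example, it could approximate the logarithm of the cut, or a monotone transform that depends on the graph. Appendix C shows that this freedom does not improve the worst-case rate for the ratio-cut.

**Theorem 3 (Ranking lower bound).** *There is a graph on $n$ vertices, with nonzero weights in $[n^{-4},n^4]$, that has the following property. Let $R\ge1$ be an integer with $256R(b+1)^2\le\lfloor n/8\rfloor$. Let $F$ be any continuously differentiable loss satisfying condition 2, where the estimator may know the whole graph. Then there are partitions $\mathcal C,\mathcal C'$ into $k$ nonempty clusters with*
$$
\mathrm{RatioCut}(\mathcal C')>R\cdot\mathrm{RatioCut}(\mathcal C)\qquad\text{and}\qquad F(\mathcal C')\le F(\mathcal C).
$$

Minimizing $F$ over a restricted class of models can therefore lose a factor $\Omega(n/b^2)$. Theorem 2, applied after rescaling the weights, matches this order once $b$ exceeds an absolute constant.

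## 5 Conclusion and future work

When only the batch is visible, $\Theta(\beta)$ vertices are necessary for an unbiased gradient of a cut bound, and they are sufficient once $V\ge(n\kappa)^{c_0}$. No sharper inequality for the expected cut can change this worst case. Our constructions serve to establish the threshold. Their variance is large, and we do not propose them for training.

The lower bounds have three limits. The hard instances contain clusters of very small size or volume. Methods that are given the exact cluster sizes, or the degrees in the case of the normalized cut, fall outside the model. Theorem 3 concerns rankings, and does not bound the quality of the minimizer over all partitions. It remains open whether the exponent $2/3$ persists for losses that only rank normalized cuts.

## References

- Aaronson, S. and Shi, Y. (2004). Quantum lower bounds for the collision and the element distinctness problems. *J. ACM*.
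- Ambainis, A. (2007). Quantum walk algorithm for element distinctness. *SIAM J. Comput.*
- Bogdanov, A., Mande, N., Thaler, J. and Williamson, C. (2019). Approximate degree, secret sharing, and concentration phenomena. arXiv:1906.00326.
- Bogdanov, A. and Williamson, C. (2017). Approximate bounded indistinguishability. *ICALP*.
- Buhrman, H., Cleve, R., de Wolf, R. and Zalka, C. (1999). Bounds for small-error and zero-error quantum algorithms. *FOCS*.
- Casalaina-Martin, S., Frongillo, R., Morgan, T. and Waggoner, B. (2017). Multi-observation elicitation. *COLT*.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Ghriss, A. (2025). Beyond spectral clustering: probabilistic cuts for differentiable graph partitioning. arXiv:2511.02272.
- Ghriss, A. and Monteleoni, C. (2025). Deep clustering via probabilistic ratio-cut optimization. *AISTATS*.
- Huang, X. and Viola, E. (2022). Approximate degree, weight, and indistinguishability. *ACM Trans. Comput. Theory*.
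- Minsky, M. and Papert, S. (1969). *Perceptrons*. MIT Press.
- Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity*.
- Razborov, A. and Sherstov, A. (2010). The sign-rank of AC⁰. *SIAM J. Comput.*
- Servedio, R., Tan, L.-Y. and Thaler, J. (2012). Attribute-efficient learning and weight-degree tradeoffs for polynomial threshold functions. *COLT*.
- Sherstov, A. (2018). Algorithmic polynomials. arXiv:1801.04607.
- Sherstov, A. and Thaler, J. (2019). Vanishing-error approximate degree and QMA complexity. arXiv:1909.07498.
- Shi, J. and Malik, J. (2000). Normalized cuts and image segmentation. *IEEE TPAMI*.
- Szegedy, M. (2004). Quantum speed-up of Markov chain based algorithms. *FOCS*.

## A Proofs for the lower bound

### A.1 Decay of local functions (Lemma 4.1)

Put
$$
\Lambda=\min\{L,\log(1+1/\rho)\},\quad h=\max\{3,\Lambda\},\quad d=\lceil6L\rceil,\quad a=\frac{3h^2}{N\Lambda},\quad z_*=\frac d{4e\tau}.
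$$
Then $h\le3L\le d\le7L$ and $z_*<1$. Let $g(z)=\mathbb E_zf(x)$, where the coordinates of $x$ are independent Bernoulli($z$) variables. This is a polynomial of degree at most $\tau$, and $g(0)=1$.

*Values away from zero.* We have $Na\ge h$ and $Na\ge\rho e^h$. For the second inequality, if $h=3$ use $\rho\le1/\Lambda$ and $e^3<27$. Otherwise use $\rho e^h\le e^h/(e^h-1)\le2$.

For $x\ne0$ we have $1/|x|\le2/(1+|x|)$, and $\mathbb E_z[1/(1+|x|)]=\int_0^1(1-zs)^Nds\le1/(Nz)$. Therefore, for $a\le z\le1$,
$$
|g(z)|\le e^{-Nz}+\frac{2\rho}{Nz}\le3e^{-h}.
$$

*Truncation.* Let $\tilde g$ consist of the terms of $g$ of degree at most $d$. We claim that $|g-\tilde g|\le e^{-h}$ on $[0,z_*]$. If $L=\tau$, then $\tilde g=g$.

Otherwise $V\le e^L$. For complex $z$, put $s=|z|+|1-z|\ge1$ and $z'=|z|/s$. Expanding each $f_J$ over its own coordinates gives
$$
|g(z)|\le s^\tau\,\mathbb E_{z'}\sum_J|f_J|\le Ve^{2\tau|z|}.
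$$
Cauchy's estimate at radius $j/(2\tau)$ bounds the $j$-th coefficient of $g$ by $V(2e\tau/j)^j$. On $[0,z_*]$, the discarded terms thus total at most $V\sum_{j>d}2^{-j}\le e^{-3L}\le e^{-h}$.

*Extrapolation.* Suppose that $a\le z_*/2$. On $[a,z_*]$ we have
$$
|\tilde g|\le4e^{-h}\le e^{-h/2}. \tag{4}
$$
Since $\tilde g(0)=1$, (F1) gives $h^2\le36d^2a/z_*$. The same inequality holds when $a>z_*/2$, because $h\le d$. Substituting $a$ and $z_*$ gives $N\Lambda\le432e\,d\tau=O(L\tau)$. ∎

### A.2 Cost of symmetric functions (Lemma 4.2)

For a vertex set $Y$, let $H_Y$ keep only the edges of $H$ inside $Y$. Define
$$
\phi_S(H)=\sum_{Y\subseteq S}(-1)^{|S\setminus Y|}f(H_Y),\qquad\text{so that}\qquad f(H_Y)=\sum_{S\subseteq Y}\phi_S(H).
$$
If $|S|>b$, each summand $f_B$ of $f$ ignores some vertex of $S$, so $\phi_S=0$. By invariance, $\phi_S(H)$ depends only on the isomorphism type $G$ of the subgraph induced on $S$. Denote its value by $\phi(G)$.

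Fix $G$ on $j$ vertices, with $1\le j\le b$. Replace each vertex by a class of $t=\lfloor m/j\rfloor$ nonadjacent copies, and each edge by a complete bipartite graph. Add isolated vertices to obtain a graph $H$ on $m$ vertices.

Let $Y$ contain each member of class $i$ independently with probability $z_i$, and no other vertex. Then
$$
\Gamma(z)=\mathbb Ef(H_Y)=\sum_S\phi_S(H)\Pr(S\subseteq Y)
$$
has degree at most $b$ and is bounded by $K$ on $[0,1]^j$. Its coefficient of $z_1\cdots z_j$ is $t^j\phi(G)$.

The univariate polynomial $\sum_{I\subseteq[j]}(-1)^{j-|I|}\Gamma(y\mathbf 1_I)$ retains exactly the monomials of $\Gamma$ that involve all $j$ variables. Its coefficient of $y^j$ is therefore $t^j\phi(G)$. It is bounded by $2^jK$ on $[0,1]$, so (F2) gives $|\phi(G)|\le6^b(2/t)^jK$.

Finally, $\binom mj\le(2et)^j$ and $|\phi_\emptyset|\le K$. Hence
$$
\sum_S\sup|\phi_S|\le6^bK\sum_{j=0}^b(4e)^j\le6^b(1+4e)^bK\le72^bK.\qquad∎
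$$

### A.3 Proof of Theorem 1

Let $m=2\lfloor n/8\rfloor$. Choose disjoint $m$-sets $U,U'$, and two further vertices $u,u'$ joined by an edge of weight 1.

In each instance below, a hidden bit string $x$ determines a graph and a proper hard assignment $P^1$, with $u\in C_1$ and $U'\cup\{u'\}\subseteq C_2$. The only cut edge is $uu'$. Moving $u'$ to $C_1$ gives a proper assignment $P^0$ with zero cut, so $F(W,P^0)=0$ by tightness.

*From gradients to values.* The direction $Q=P^1-P^0$ does not depend on $x$ and has norm $\sqrt2$. For each $t\in[0,1]$,
$$
\langle\nabla F(W,P^0+tQ),Q\rangle=\sum_B\Pr(B)\,\mathbb E\big[\langle\hat G,Q\rangle\mid B\big]. \tag{5}
$$
If each batch reveals at most $\tau$ coordinates of $x$, the right side is $(\tau,\sqrt2V)$-local. Such functions form a closed convex set in a finite-dimensional space. Integrating over $t$ shows that $x\mapsto F(W,P^1)$ is $(\tau,\sqrt2V)$-local. Let $f$ be this function divided by its value at $x=0$. Write $L=\min\{b,\log V\}$.

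*Ratio-cut.* Let $uu'$ be the only edge. For $x\in\{0,1\}^U$, put $C_1=\{u\}\cup\{i:x_i=1\}$. Let $C_3,\dots,C_k$ be fixed singletons outside $U$, and let $C_2$ contain everything else. Since $|C_2|\ge|C_1|$,
$$
\frac1{2(1+|x|)}\le\mathrm{Cut}\le\frac1{1+|x|}.
$$
So $f$ is $(b,3V)$-local and $|f(x)|\le2R/|x|$. Lemma 4.1 gives $bL=\Omega(n/R)$, which is the bound (2). The graph does not depend on $x$, so revealing it changes nothing.

*Normalized cut.* The hidden string is now a graph $H$ on $U$, whose edges receive weight $\kappa$. Put a complete graph of weight $\kappa$ on $U'$, and add disjoint unit edges $e_1,\dots,e_k$ on unused vertices. Let $C_1=U\cup e_1\cup\{u\}$, let $C_\ell=e_\ell$ for $\ell\ge3$, and let $C_2$ contain everything else. The assignments do not depend on $H$, so revealing them changes nothing. Since $v(C_2)\ge v(C_1)=3+2\kappa|H|$,
$$
\frac1{2(3+2\kappa|H|)}\le\mathrm{Cut}\le\frac1{3+2\kappa|H|}.
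$$
Thus $f$ is $(b^2,9V)$-local, and $|f(H)|\le\rho/|H|$ with $\rho=3R/\kappa$. It also has cost $(b,\infty)$, since that class is a vector space containing (5).

We may assume that $b\le cn$ for a sufficiently small absolute constant $c$, as otherwise we are done. In both applications of Lemma 4.1 below, the minimum then cannot equal its first argument, because that would force $\tau=\Omega(N)$. It suffices to prove
$$
bL=\Omega(\Lambda_1)\qquad\text{and}\qquad b^2L=\Omega(\Lambda_2). \tag{6}
$$

For the first bound, split $U$ into halves $U_1,U_2$. Given $x\in\{0,1\}^{U_1}$, join each $i$ with $x_i=1$ to all of $U_2$. The resulting graph has $|x|m/2$ edges, and a batch reveals at most $b$ coordinates of $x$. Apply Lemma 4.1 with $N=m/2$, $\tau=b$, and $2\rho/m$ in place of $\rho$. This gives $bL=\Omega(\Lambda_1)$.

If $R>\kappa n$, then $\Lambda_2\le n^2\kappa/R=O(\Lambda_1)$, and the second bound follows from the first.

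Suppose instead that $R\le\kappa n$. Then $|f|\le3n$, and the first bound gives $b=\Omega(\sqrt n)$. Average $f$ over the permutations of $U$, which preserves all its stated properties. By Lemma 4.2, the result is $(b^2,V')$-local with $V'=\min\{9V,\,3n\cdot72^b\}$. In particular $1+\log V'=O(L)$. Lemma 4.1 with $N=\binom m2$ and $\tau=b^2$ gives the second bound in (6). ∎

### A.4 Proof of Corollary 1

(a) The two sides of (5) now differ by at most $\sqrt2\cdot10^{-3}$. A sufficiently fine Riemann sum of the right side has the same locality properties as before, and is within $0.002$ of $F(W,P^1)$. Its value at zero is at least $1/7$. After normalization, $|f(x)|\le14/|x|+0.014$.

In Appendix A.1 with $\rho=14$, we have $h=3$. The conclusion of (4) still holds because $4e^{-3}+0.014<e^{-3/2}$, so Lemma 4.1 applies. This proves the ratio-cut bound. For the normalized cut, we may assume $b\le m$. Symmetrize and use Lemma 4.2 with $K=15$ to obtain $b^3=\Omega(n^2)$.

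(b) Add $n^{-4}$ to every off-diagonal weight of the normalized-cut instance with $\kappa=1$. All cluster volumes are at least 2, so the normalized cuts of $P^0$ and $P^1$ increase by at most $1/(4n^2)$. At $H=\emptyset$, that of $P^1$ is still at least $1/8$.

Hence $F(W,P^1)-F(W,P^0)$ is at least $1/9$ at $H=\emptyset$, and is $O(1/|H|)$ in absolute value elsewhere. It has cost $(b,\infty)$ by (5). After normalization and symmetrization, Lemmas 4.2 and 4.1 again give $b^3=\Omega(n^2)$. ∎

## B Proofs for the upper bound

Averages preserve a common cost. The product of functions of costs $(b,V)$ and $(b',V')$ has cost $(b+b',VV')$. In particular, a product of boundedly many cheap functions is cheap.

### B.1 Cheap tests (Lemma 4.3)

The Fejér polynomial
$$
\varphi(y)=\frac{1-\mathsf{Ch}_L(2y-1)}{2L^2(1-y)}
$$
has degree $L-1$ and satisfies $\varphi(\cos^2\theta)=\sin^2(L\theta)/(L\sin\theta)^2$. So $\varphi(1)=1$, and $0\le\varphi(y)\le\min\{1,1/(L^2(1-y))\}$ on $[0,1]$.

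Let $t=\lceil b/L\rceil$ and $p(y)=y^t\varphi(y^t)$. Then $\deg p\le2b$, $p(0)=0$ and $p(1)=1$. By (F2), the absolute coefficients of $p$ sum to at most $12^L$. Since $1-y^t\ge t(1-y)y^t$,
$$
0\le p(y)\le\min\Big\{1,\frac1{bL(1-y)}\Big\}\qquad(0\le y\le1). \tag{7}
$$
For a subset $H\subseteq[n]$, the function $1-|H|/n$ has cost $(1,1)$. So $p(1-|H|/n)$ is the required test.

For graphs, we multiply three cheap functions. Each equals 1 on the empty graph and is bounded by 1 in absolute value. The remaining estimates concern a nonempty graph $H$, with maximum degree $\Delta$. Put
$$
D_1=bL/n,\qquad D_2=b^2L/n^2,\qquad \delta=b\Delta/n.
$$
Note that $D_2\le D_1\le L$.

*First factor: a random walk.* Give $[n]^b$ the uniform measure. Let $M$ be the Markov operator that resamples one uniformly chosen coordinate. It is self-adjoint and positive semidefinite, with spectral gap $1/b$. Let $\Pi$ be multiplication by the indicator that a tuple spans no edge of $H$. Define
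$$
A=\Pi M\Pi,\qquad T_1=\langle\mathbf 1,p(A)\mathbf 1\rangle.
$$
For $j\ge1$, $\langle\mathbf 1,A^j\mathbf 1\rangle$ is the probability that none of $j+1$ consecutive states of the stationary walk spans an edge. It has cost $(b+j,1)$, so $T_1$ is cheap. On the empty graph, $T_1=p(1)=1$.

Let $\epsilon$ be the probability that a uniform tuple spans an edge. A unit vector $w=\Pi w$ has $\langle w,\mathbf 1\rangle^2\le1-\epsilon$, and hence $\langle w,Mw\rangle\le1-\epsilon/b$. So the spectrum of $A$ lies in $[0,1-\epsilon/b]$. Because $p(0)=0$, we have $T_1=\langle\Pi\mathbf 1,p(A)\Pi\mathbf 1\rangle$. Now (7) gives
$$
0\le T_1\le\min\Big\{1,\frac{1-\epsilon}{L\epsilon}\Big\}.
$$

Let $X$ count the pairs of positions in a uniform tuple that form an edge. Its mean $\mu$ is at least $b^2|H|/(2n^2)$. Separating equal, overlapping and disjoint pairs of positions gives $\mathbb EX^2\le\mu(1+2\delta+\mu)$. As $\epsilon\ge\mu^2/\mathbb EX^2$, we obtain
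$$
T_1\le\frac{1+2\delta}{L\mu}\le\frac{2(1+2\delta)}{D_2|H|}. \tag{8}
$$

*Second factor: high degrees.* If $D_1<1$, set $T_2=1$. Otherwise, split $[n]$ into $N\le2nL/b$ blocks of size at most $t$. For a set $Y$ of $O(b)$ vertices, give each block the value 1 if none of its vertices has a neighbor in $Y$, and 0 otherwise. Let $I_Y$ be $\mathrm{AND}_{N,D_1}$ evaluated at these values.

This polynomial has degree $O(L)$, and each monomial reads $|Y|+O(Lt)=O(b)$ vertices. So $I_Y$ is cheap. It equals 1 if no edge meets $Y$, and lies in $[0,e^{-D_1}]$ otherwise.

Let $T_2$ be the average of $I_Y$ over all $b$-sets $Y$. A uniform $b$-set misses the neighbors of a given vertex of degree $\Delta$ with probability at most $e^{-\delta}$. In both cases, therefore,
$$
0\le T_2\le e^{1-D_1}+e^{-\delta}. \tag{9}
$$

*Third factor: a single edge.* If $D_2<1$, set $T_3=1$. Otherwise, split $[n]$ into $L$ groups of size at most $2n/L$. Apply $\mathrm{AND}_{L,D_2}$ to the $L$ indicators that no edge meets a given group. Its degree is $d=O(\sqrt{LD_2})=O(D_1)$. Each monomial is the indicator that no edge meets some set $Y$ of size at most $2dn/L=O(b)$.

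Define $T_3$ by replacing each such indicator with the power $I_Y^r$, for a sufficiently large constant integer $r$. The result is cheap and equals 1 on the empty graph. The replacement changes the value by at most $12^de^{-rD_1}\le e^{-D_2}$, so $|T_3|\le2e^{-D_2}$. In both cases,
$$
|T_3|\le\min\{1,e^{1-D_2}\}. \tag{10}
$$

*The product.* Combine (8)–(10), using $\delta\le b$, $b/D_2=n/D_1$ and $(1+2\delta)e^{-\delta}\le2$:
$$
|H|\,|T_1T_2T_3|=O\Big(\frac{ne^{-D_1}}{D_1}+\frac{e^{-D_2}}{D_2}\Big).
$$
The inequality $e^{-D}/D\le1/(e^D-1)$ finishes the proof. ∎

### B.2 Reciprocal from a test (Lemma 4.4)

Let $\xi_\alpha$ be independent standard exponential variables, and let $H_t=\{\alpha:\xi_\alpha<tu_\alpha\}$. With $\sigma=\min\{R,K\}$, define
$$
q=\sigma\int_0^{1/\sigma}\mathbb E\big[T(H_t)^2\big]\,dt.
$$
This is an average of cheap functions. Since $\Pr(H_t=\emptyset)=e^{-tv}$ and $v,\sigma\ge1$,
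$$
vq\ge\sigma(1-e^{-v/\sigma})\ge1-1/e.
$$

For the upper bound, let $Z=|H_t|$. Its mean satisfies $\mu=\sum_\alpha(1-e^{-tu_\alpha})\ge\frac v2\min\{t,1/K\}$. Also,
$$
\mathbb E\big[Z^{-2};Z\ge1\big]\le\mathbb E\frac6{(Z+1)(Z+2)}=6\int_0^1s\,\mathbb E(1-s)^Z\,ds\le6\int_0^\infty se^{-\mu s}ds=\frac6{\mu^2}.
$$
Consequently,
$$
\mathbb E\big[T(H_t)^2\big]\le e^{-tv}+\min\Big\{1,\Big(\frac{5\rho}{vt}\Big)^2\Big\}+\min\Big\{1,\Big(\frac{5K\rho}{v}\Big)^2\Big\}.
$$
The first two terms integrate over $(0,\infty)$ to $1/v$ and $10\rho/v$. The last term is at most $5K\rho/v$. Thus $vq\le\sigma+10\sigma\rho+5K\rho\le R+15K\rho$. ∎

### B.3 Proof of Theorem 2

*Approximating $1/v$.* Let $x$ be the indicator vector of a cluster. We apply Lemmas 4.3 and 4.4 as follows.

- For the ratio-cut, take $u_i=x_i$ and $K=1$. If $bL\ge n/R$, there is a cheap test with $\rho=R$.
- For the normalized cut, take $u_{\{i,j\}}=W_{ij}(x_i+x_j)$ and $K=2\kappa$. If $bL\ge\Lambda_1$ and $b^2L\ge\Lambda_2$, there is a cheap test with $\rho=O(R/\kappa)$.

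In both cases, rescaling gives a cheap $q$ with $1\le vq\le c_1R$, for an absolute constant $c_1$. This holds for every $R\ge1$.

To remove $c_1$ when $R\ge c_1$, run the construction with $R/c_1$ in place of $R$. When $2\le R<c_1$, run it with 1 in place of $R$, and replace $q$ by
$$
\tilde q=\frac{2q}{c_1}\sum_{j=0}^{\lceil c_1\rceil-1}\Big(1-\frac{vq}{c_1}\Big)^j.
$$
Then $v\tilde q=2\big(1-(1-vq/c_1)^{\lceil c_1\rceil}\big)\in[1,2]$. Either change multiplies the required lower bounds on $bL$ and $b^2L$ by at most $c_1$.

*The loss.* On partitions, define $F=\frac12\sum_\ell\mathrm{cut}(C_\ell)\,q(C_\ell)$. A cluster of size zero has zero cut, so $\mathrm{Cut}\le F\le R\cdot\mathrm{Cut}$ on all partitions. Both $v$ and $\mathrm{cut}$ have cost $(2,\kappa n^2)$. Hence $F=\sum_Bf_B$ has cost $(O(b),V_0)$, with $V_0=e^{O(L)}(n\kappa)^{O(1)}$. Extend it by
$$
F(W,P)=\sum_B\ \sum_{a\in[k]^B}f_B(W_{B\times B},a)\prod_{i\in B}P_{i,a_i}.
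$$
This is the expectation of $F$ under $P$, so the inequalities of the theorem hold.

*The gradient.* Draw $B$ with probability proportional to $\sup|f_B|$, and return the gradient of its term divided by that probability. The estimator is unbiased. Its entries are at most $V_0$ in absolute value, so its norm is at most $nV_0$. To make the batch uniform, pad it to a fixed size and relabel the vertices at random. This replaces $F$ by its average over relabelings, which satisfies the same inequalities.

*The parameters.* Take $L=\min\{b,\lfloor c\log V\rfloor\}$ for a small absolute constant $c$. For $c_0$ large enough, $L\ge1$ and $nV_0\le V$. Take $b$ to be a sufficiently large constant multiple of $\beta$, rounded up. If $b\le n$, the conditions on $bL$ and $b^2L$ hold by (2) and (3). If $b>n$, use the whole graph and the exact expected cut, whose gradient has norm at most $\kappa n^3\le V$. ∎

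## C Proof of the ranking lower bound

*The graph.* Let $m=\lfloor n/8\rfloor$, $J=\lceil\log_2n\rceil$ and $d=b+1$. The graph is a matching together with isolated vertices. It has $m$ edges of weight 1, and one further edge of weight $8^j$ for each integer $|j|\le J$. Let $U$ contain one endpoint of each of the first $m$ edges, and let $u_j$ be one endpoint of the edge with index $j$. Among the isolated vertices, choose a vertex $o$, a set $I$ of size $m$, and $k-2$ fixed singleton clusters, all disjoint.

We consider the partitions whose first cluster $S$ satisfies
$$
\{o\}\subseteq S\subseteq\{o\}\cup I\cup U\cup\{u_j:|j|\le J\}.
$$
The second cluster contains all remaining vertices, and is at least as large as $S$. So the ratio-cut lies between $r(S)/2$ and $r(S)$, where $r(S)=\mathrm{cut}(S)/|S|$. If the theorem fails, then
$$
r(S')>2R\,r(S)\quad\Longrightarrow\quad F(S')>F(S). \tag{11}
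$$

*Low degree.* Let $x$ be the indicator vector of $S$. Along the segment from the assignment for $\{o\}$ to the assignment for $S$, the derivative of $F$ is $\sum_{i\ne o}x_i(\partial_{i1}F-\partial_{i2}F)$. At each fixed time along the segment, condition 2 makes this a polynomial in $x$ of degree at most $d$. Integrating shows that $F(S)$ also has degree at most $d$.

We will use the following consequence of Markov's inequality.

$(*)$ *A polynomial of degree at most $d$ that is bounded in absolute value by 1 at the integers of $[64R,m]$ is bounded by 2 on $[0,m]$.*

Indeed, every point of $[0,m]$ is within $64R$ of such an integer. The maximum absolute value $M$ on $[0,m]$ therefore satisfies $M\le1+64R\cdot2d^2M/m\le1+M/2$.

*Normalization.* Let $S_0$ minimize $F$ over our family, and subtract a constant so that $F(S_0)=0$. By (11), every set with positive cut has $F(S)>F(\{o\})\ge0$. Hence $S_0\subseteq\{o\}\cup I$. Put $a_j=F(\{o,u_j\})>0$, and note that $r(\{o,u_j\})=8^j/2$.

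*Step 1: the loss grows slowly with the ratio-cut.* Fix $-J<j\le J$. Let $g(s)$ be the average of $F(\{o,u_j\}\cup A)$ over the $s$-subsets $A$ of $I$. By (F4), $g$ has degree at most $d$. For $s\ge64R$, these sets satisfy
$$
2R\,r=\frac{2R\,8^j}{s+2}<\frac{8^{j-1}}2.
$$
So (11) gives $0\le g(s)\le a_{j-1}$ at the integers of $[64R,m]$. By $(*)$,
$$
a_j=g(0)\le2a_{j-1}. \tag{12}
$$

*Step 2: a low-degree loss cannot grow so slowly.* Let $h(t)$ be the average of $F(S_0\cup A)$ over the $t$-subsets $A$ of $U$. It has degree at most $d$, and $h(0)=0$. These sets have ratio $r_t=t/(|S_0|+t)\le tr_1$.

Choose $j$ with $R8^j<r_1\le R8^{j+1}$. For an integer $1\le t\le m$, choose $i$ with $32R^2t<8^i\le256R^2t$. Since $1/n\le r_1\le1$ and $256R\le m$, we have $n^{-2}\le8^j\le8^{i+j}\le n^2$. So both $j$ and $i+j$ lie in $[-J,J]$.

By (11), $h(1)>a_j>0$. Moreover, $2Rr_t\le16R^2t\,8^j<8^{i+j}/2$. Thus (11) and (12) give
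$$
0\le h(t)\le a_{i+j}\le2^ia_j\le7(R^2t)^{1/3}h(1).
$$
Because $h(0)=0$, the quotient $h(t)/t$ is a polynomial. At the integers of $[64R,m]$, it is nonnegative and at most $7(R/t)^{2/3}h(1)\le\frac7{16}h(1)$. Applying $(*)$ and evaluating at $t=1$ gives $h(1)\le\frac78h(1)$, a contradiction. ∎
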